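# Filtering Partial Conjunction Hypotheses Under Arbitrary Sample Overlap: Finite-Sample Error Control and Optimal Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering makes large-scale tests of replicability more powerful, but it is hard to justify when studies share subjects. The e-Filter procedure of Dey, Banerjee, Bhuyan and Majumdar targets this case. Its guarantees need independent features and a condition on the null distributions that, for its Bonferroni filter, fails once a single feature is null in every study. We propose GapFilter, which leaves a gap between the filtering and selection thresholds. It controls the FWER, PFER and FDR at the nominal level in finite samples, for any unknown overlap between studies and any dependence between features. The statistics need not be normal or linear: they may be any functions of independent subjects that obey a bound on each subject's influence. For normal or additive statistics with sparse signals, GapFilter attains the exact discovery boundary of the normal model with known covariance and sparsity. We also show that marginal validity alone cannot support this gain.

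## 1 Introduction

A finding gains credibility when several studies detect it, and partial conjunction (PC) hypotheses (Benjamini & Heller 2008) turn this requirement into a testing problem. In large screens most features are null in every study, which makes the usual PC $p$-values very conservative. Filtering recovers power by discarding unpromising features before the multiplicity correction. The guarantees for AdaFilter (Wang et al. 2022), its refinement by Tran (2026), CoFilter (Dickhaus et al. 2024) and ParFilter (Tran & Leung 2025) all use independence between studies. So do those for the empirical Bayes method MOTCON (Liu & Lin 2026). Genome-wide association studies are dependent in two ways: cohorts share participants, and variants are in linkage disequilibrium.

The closest earlier work is that of Dey et al. (2025), whose e-Filter is designed for dependent studies. They prove control of the familywise and per-family error rates (FWER and PFER) under two conditions. The features must be independent, and two power functions must separate the null distributions of the selection and filtering statistics. Their bound on the false discovery rate (FDR) for $m$ features carries the factor $\sum_{j\le m}1/j$, and they obtain the nominal level as $m\to\infty$ under two further conditions. Lemma 1 below shows that, for the Bonferroni version of e-Filter, the separation condition excludes the global null. It also shows that the error rates can tend to one for two correlated normal studies.

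This paper replaces all four conditions by one assumption on how the statistics are computed: subjects are independent, and their influence on each statistic obeys a known bound. We modify the filter and call the resulting procedure GapFilter. Our main result, Theorem 1, gives FWER, PFER and FDR control at level $\alpha$ for every $m$ and every sample size. It places no restriction on the overlap between studies or the dependence between features.

In sparse problems this robustness costs no power to first order. Theorem 2 shows that GapFilter keeps up with the best threshold on the Bonferroni PC $p$-value, even one chosen with knowledge of the true nulls. Theorem 3 finds the exact minimax discovery boundary and shows that GapFilter attains it. Theorem 4 shows that a procedure relying only on marginal validity cannot do so.

Corrections applied directly to all $m$ PC $p$-values can tolerate dependence (Bogomolov 2023), but they pay for the full multiplicity. Filtering on the selection statistic itself, as we do, follows Zhao et al. (2019), Ellis et al. (2020) and CoFilter. The results of the first two papers under dependence concern special structures or asymptotic regimes. The screening procedures of Yu & Guo (2026) need $p$-values that remain valid given all screening statistics, which we do not assume.

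## 2 Testing many partial conjunction hypotheses

### 2.1 Problem setup

We observe an $n\times m$ array $X$, where $X_{ij}$ is the statistic of study $i$ for feature $j$. Put $\mu_{ij}=E(X_{ij})$. Fix $2\le r\le n$ and let $k=n-r+1$. The PC null hypotheses are
$$H_{0j}^{r/n}:\ \text{fewer than } r \text{ of } \mu_{1j},\dots,\mu_{nj}\text{ are nonzero},\qquad j=1,\dots,m.$$
Let $\mathcal H_0$ index the true PC nulls, and let $m_1=m-|\mathcal H_0|$. For a procedure with $R$ rejections, of which $V$ are false, put
$$\mathrm{FDP}=\frac{V}{R\vee1},\qquad \mathrm{TPP}=\frac{R-V}{m_1\vee 1}.$$
The error rates are $\mathrm{FWER}=\mathrm{pr}(V\ge1)$, $\mathrm{PFER}=E(V)$ and $\mathrm{FDR}=E(\mathrm{FDP})$. The nominal level is $\alpha\in(0,1)$.

Order each column as $|X|_{(1)j}\ge\dots\ge|X|_{(n)j}$, and define
$$T_j=|X|_{(r)j},\qquad M(u)=\#\{j:T_j\ge u\}.$$
We split $M(u)=M_0(u)+M_1(u)$ into the counts of true and false PC nulls. The standard normal tail function is $\bar\Phi$, and $\|x\|_\infty$ is the largest absolute entry of $x$.

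### 2.2 The e-Filter procedure and its limits

Given valid base $p$-values ordered as $P_{(1)j}\le\dots\le P_{(n)j}$, let $S_j=kP_{(r)j}$ and $F_j=kP_{(r-1)j}$. For $\kappa\in(0,1)$, put $\gamma(x)=x^{1-\kappa}/\kappa$. For PFER control, the Bonferroni version of e-Filter rejects when $S_j<\hat x$, where
$$\hat x=\sup\big\{x:\ \gamma(x)\le\alpha,\ \ \gamma(x)\,\#\{j:F_j<x\}\le\alpha\big\}.$$
For FDR control, the last $\alpha$ is multiplied by $\#\{j:S_j<x\}\vee1$. The theorems of Dey et al. (2025) assume that, for some $d_1\ge1$ and $0<d_2<1$, every $j\in\mathcal H_0$ satisfies
$$\mathrm{pr}(S_j\le x)\le x^{d_1}<x^{d_2}\le \mathrm{pr}(F_j\le x),\qquad 0<x<1. \tag{1}$$

**Lemma 1.** *(i) Condition (1) fails for any feature with at most $r-2$ false base nulls.*

*(ii) Let $n=r=2$ and $P_{ij}=2\bar\Phi(|X_{ij}|)$. Suppose that the columns are independent and normal, with zero means, unit variances and fixed correlation $\rho\in(\kappa/(2-\kappa),1)$. Then the FWER and FDR of both e-Filter rules tend to one as $m\to\infty$.*

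A guarantee that covers correlated normal studies therefore needs a different procedure.

### 2.3 From $e$-values to error control

Suppose that $e_1,\dots,e_m\ge0$ satisfy
$$\sum_{j\in\mathcal H_0}E(e_j)\le1. \tag{2}$$
Then the $me_j$ are compound $e$-values (Ignatiadis et al. 2024). The *PFER rule* rejects when $e_j\ge1/\alpha$.

The *FDR rule* is the e-BH procedure (Wang & Ramdas 2022). It finds the largest $l\ge1$ such that at least $l$ features have $e_j\ge1/(\alpha l)$, and rejects those features. If there is no such $l$, it rejects nothing. The following facts are standard.

**Lemma 2.** *Under (2), the PFER rule has $\mathrm{FWER}\le\mathrm{PFER}\le\alpha$, and the FDR rule has $\mathrm{FDR}\le\alpha$. The FDR rule rejects every nonempty set $A$ on which $e_j\ge1/(\alpha|A|)$.*

## 3 The GapFilter procedure

### 3.1 Motivation

A filter at level $u$ gives weight $1/M(u)$ to each feature that passes. The difficulty is that these weights come from the same data as the evidence they multiply.

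Measure the evidence by $\exp(hX_{ij}-h^2/2)$. Multiplying by this factor tilts the distribution of the whole array. We will show that the tilt can be produced by resampling some of the subjects, and that with high probability this moves *every* statistic by little more than $h$.

Now give weight only to features that clear the filter by twice that distance. Their weights in the tilted data are at most those of a filter placed in the middle of the gap and applied to the original data. The latter weights do not depend on which statistic was tilted, and they sum to at most one. This yields (2).

Accounting for near competitors of a selected feature is the idea behind locally simultaneous inference and the zoom correction (Zrnic & Fithian 2024a,b). Comparing counts at two nearby levels is also familiar from padded random partitions (Mendel & Naor 2007).

### 3.2 Formal definitions

The procedure takes a number $b\ge0$, the influence bound of Assumption 1 below. We read $1/b$ as $\infty$ when $b=0$. Put
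$$\eta=b\log(nm^3),\qquad L_j(h)=\frac{e^{-h^2/2}}{k}\sum_{i=r}^n\cosh\big(h|X|_{(i)j}\big).$$
Thus $L_j(h)$ averages the $k$ smallest base $e$-values, as in the e-PCH construction of Dey et al. (2025).

**Definition 1.** Let $\nu$ be a fixed measure of total mass at most one on the pairs $(u,h)$ with $u\ge0$ and $0<h\le1/b$. With $0/0=0$, set
$$e_j=\frac{m}{m+1}\int L_j(h)\,\frac{\mathbb I\{T_j\ge u+2h+2\eta\}}{M(u)}\;\nu(du,dh). \tag{3}$$
*GapFilter PFER* and *GapFilter FDR* apply the two rules of Section 2.3 to $e_1,\dots,e_m$.

Error control holds for every $\nu$, including measures on a finite grid. All statements about power use the default density $(1+u)^{-2}(1+h)^{-2}$, which leaves nothing to tune. The first such statement holds for every data set.

**Lemma 3.** *Let $\tau\ge0$ and $\delta>0$, with $4\eta\le\delta\le8/b$. Put*
$$K(\tau,\delta)=\frac{\delta^2\exp(\delta\tau/16)}{256\,k\,(1+\tau+\delta)^4}.$$
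*If $M(\tau)\le\alpha K(\tau,\delta)M(\tau+\delta)$, then GapFilter FDR rejects every $j$ with $T_j\ge\tau+\delta$. If $M(\tau)\le\alpha K(\tau,\delta)$, then GapFilter PFER rejects every such $j$.*

## 4 Theory

### 4.1 A coupling for overlapping samples

Error control needs only the following condition.

**Assumption 1.** One of the following holds.

(a) $b>0$, and $X_{ij}=f_{ij}(W_1,\dots,W_N)$ for independent random elements $W_1,\dots,W_N$. There are symmetric measurable functions $c_{ijs}\ge0$ such that changing the $s$th argument from $w$ to $w'$ changes $f_{ij}$ by at most $c_{ijs}(w,w')$. Writing $C_{ijs}=c_{ijs}(W_s,W_s')$ for an independent copy $W'_s$ of $W_s$, we have
$$\frac12\sum_{s=1}^N E\big\{C_{ijs}^2\exp(2C_{ijs}/b)\big\}\le1\qquad\text{for all } i,j. \tag{4}$$

(b) $b=0$, and the $nm$ entries of $X$ are jointly normal with variances at most one.

Here $W_s$ is the complete record of subject $s$, or of a family of related subjects. Without the exponential, the left side of (4) is a variance bound of the type of Efron & Stein (1981). Kontorovich (2014) uses related conditions to prove concentration inequalities.

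Condition (4) concerns one statistic at a time, so it can be checked within each study without knowing the overlap. Suppose that study $i$ uses $N_i$ subjects, and let $N_{\min}=\min_iN_i$.

* **Score statistics.** Let $X_{ij}$ be $N_i^{-1/2}$ times a sum of subject-level scores $Y$. Suppose that each score satisfies $E\{(Y-Y')^2e^{|Y-Y'|}\}\le2$, with $Y'$ an independent copy. Sub-exponential scores do so after rescaling. Then (4) holds with $b=2N_{\min}^{-1/2}$.
* **Bounded differences.** Suppose that each subject of study $i$ can change $X_{ij}$ by at most $N_i^{-1/2}$. Since $e^{2/3}<2$, condition (4) holds with $b=3N_{\min}^{-1/2}$ for *every* distribution of the records. Examples include $N_i^{1/2}/4$ times Kendall's tau, and rescaled differences in allele frequency between cases and controls.

The next proposition takes over the role that (1) plays for e-Filter.

**Proposition 1.** *Suppose that Assumption 1 holds. Fix $(i,j)$, a sign $\sigma\in\{-1,1\}$ and $0<h\le1/b$. Then $X$ can be coupled with an array $X^*$ such that, for every measurable $g\ge0$,*
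$$E\big[\exp\{\sigma h(X_{ij}-\mu_{ij})-h^2/2\}\,g(X)\big]\le E\{g(X^*)\}, \tag{5}$$
*and*
$$\mathrm{pr}\big(\|X^*-X\|_\infty>h+\eta\big)\le m^{-2}. \tag{6}$$

For normal arrays this is the classical Cameron–Martin shift. In case (a) we couple one subject at a time, following the approach of Marton (1986). The point of (6) is that one coupling controls all $nm$ statistics, with the dimension entering only through $\eta$. In the score example with $n=5$, $m=500{,}000$ and $N_{\min}=100{,}000$, we have $\eta\approx0.26$.

### 4.2 Error control for finite $m$

**Theorem 1.** *Under Assumption 1, the statistics in (3) satisfy (2). Hence, for every $m$, $n$, $r$ and $\mu$, GapFilter PFER has $\mathrm{FWER}\le\mathrm{PFER}\le\alpha$, and GapFilter FDR has $\mathrm{FDR}\le\alpha$.*

In contrast to Theorems 1–3 of Dey et al. (2025), this result uses neither (1) nor independence between features. It has no harmonic factor and takes no limit in $m$. No input of the procedure depends on the strength of the dependence. To our knowledge, it is the first finite-sample guarantee for PC filtering that allows both unrestricted sample overlap and unrestricted dependence between features.

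### 4.3 Asymptotic power

We now let $m\to\infty$ with $n$, $r$ and $\alpha$ fixed. The means, the number of subjects and $b$ may vary with $m$.

**Assumption 2.** Every column of $X$ has covariance $\Sigma$, a fixed positive definite matrix. In case (a) of Assumption 1, $X_{ij}=\mu_{ij}+\sum_s\xi_{ijs}$, where $\xi_{ijs}$ is a mean-zero function of $W_s$.

For $\epsilon\in(0,1)$, define
$$\mathrm{TPP}^*_\epsilon=\max\big\{M_1(\tau)/m_1:\ \tau\in\mathbb R,\ M_0(\tau)\le(1-\epsilon)M(\tau)\big\}.$$
This is the power of an oracle that sees the true nulls and picks the best threshold on $T_j$, subject only to $\mathrm{FDP}\le1-\epsilon$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, the columns are independent, $b\log m\to0$ and $1\le m_1=o(m)$. Then, for every $\epsilon\in(0,1)$, GapFilter FDR satisfies*
$$E\{(\mathrm{TPP}^*_\epsilon-\mathrm{TPP})_+\}\to0 .$$

With $P_{ij}=2\bar\Phi(|X_{ij}|)$, AdaFilter, MOTCON and the Bonferroni version of e-Filter all threshold $T_j$. In the setting of Theorem 2, none of them can exceed the TPP of GapFilter by a fixed amount while keeping its FDP away from one, except with vanishing probability. This holds however $\kappa$ is tuned.

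We next compare GapFilter with all procedures. Fix $\vartheta>0$, $\beta\in(0,1]$, $\beta_0=0$ and $\beta_1,\dots,\beta_{r-1}\in[0,1]$. Fix positive integers $m_1=m^{1-\beta+o(1)}$, and put $A_m=(2\vartheta\log m)^{1/2}$. Let $\Theta_m$ consist of the mean arrays in which:

* exactly $m_1$ columns are PC non-null, each with at least $r$ entries of absolute value at least $A_m$;
* for $0\le\ell<r$, at most $m^{1-\beta_\ell}$ columns have exactly $\ell$ nonzero entries, which may be of any size.

Define
$$\omega_\ell=\min\big\{x^{T}\Sigma^{-1}x:\ |x_i|\ge1\text{ for at least }\ell\text{ indices}\big\},\qquad \vartheta^*=\max_{0\le\ell<r}\frac{\beta-\beta_\ell}{\omega_{r-\ell}} .$$

**Theorem 3.** *(i) Suppose that $\vartheta>\vartheta^*$, Assumptions 1 and 2 hold, and $b^2\log m\to0$. Then GapFilter FDR has $E(\mathrm{TPP})\to1$ along every sequence $\mu\in\Theta_m$, whatever the dependence between columns. If $\beta=1$, so does GapFilter PFER.*

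*(ii) Suppose that $\vartheta<\vartheta^*$ and the columns are independent and normal with covariance $\Sigma$. Every procedure with $\mathrm{FDR}\le\alpha$ on $\Theta_m$, even one that knows $\Sigma$ and $\Theta_m$, satisfies*
$$\limsup_{m\to\infty}\ \inf_{\mu\in\Theta_m}E(\mathrm{TPP})\le\alpha .$$

Since $\mathrm{FDR}\le\mathrm{FWER}$, part (ii) also applies to FWER control. For score statistics, the condition on $b$ says only that $\log m=o(N_{\min})$.

For example, take unit variances and a common correlation $\rho\in[0,1)$. Each $\ell\times\ell$ principal submatrix of $\Sigma$ has top eigenvalue $1+(\ell-1)\rho$, with a constant eigenvector. Hence $\omega_\ell=\ell/\{1+(\ell-1)\rho\}$. If $\beta_\ell=1$ for all $\ell\ge1$, then
$$\vartheta^*=\beta\,\frac{1+(r-1)\rho}{r}.$$
This lies below the single-study boundary $\vartheta=\beta$ (Arias-Castro & Chen 2017; Abraham et al. 2024).

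### 4.4 Marginal validity is not enough

Let $\pi=m^{-\beta}$, and let $\mathbf 1_r\in\mathbb R^n$ have ones in its first $r$ coordinates and zeros elsewhere. Consider independent normal columns with covariance $I_n$. Each has mean $A_m\mathbf 1_r$ with probability $\pi$ and mean zero otherwise, so its law is
$$Q=(1-\pi)N(0,I_n)+\pi N(A_m\mathbf 1_r,I_n). \tag{7}$$

**Theorem 4.** *Let $0<\vartheta<\beta<1$. Suppose that a procedure has $\mathrm{FDR}\le\alpha$ whenever the columns are independent and each entry with $\mu_{ij}=0$ is standard normal. Then $\limsup_m E(\mathrm{TPP})\le\alpha$ in model (7).*

In the same model, Theorem 3(i), applied conditionally on the means, gives GapFilter power tending to one once $\vartheta>\beta/r$. Protection against every joint law with valid margins therefore raises the required squared signal strength by a factor of at least $r$. Protection against every dependence allowed by Assumption 1 leaves it unchanged to first order.

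## 5 Discussion

The results have three limitations. First, Assumption 1 and condition (1) are not nested, so Theorem 1 does not cover every model allowed by Dey et al. (2025). It also needs a known bound on scale and influence. That bound may be conservative, since Theorem 3 does not require unit variances.

Second, the optimality results are asymptotic and concern sparse signals. We have not optimized the constants or run simulations, and for moderate $m$ or dense signals the gap may cost appreciable power.

Third, we have proved optimality under FWER control only when $m_1=m^{o(1)}$. The FWER boundary with polynomially many signals and unknown dependence remains open, as does an extension of Proposition 1 to studentized statistics.

---

# Supplementary Material

Section A proves the results of Section 4, and Section B proves the three lemmas.

## A Proofs of the results in Section 4

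### A.1 Proof of Proposition 1

In case (b), take $X^*=X+\sigma h\,\mathrm{cov}(X,X_{ij})$. All covariances lie in $[-1,1]$, so $\|X^*-X\|_\infty\le h$. The law of $X^*$ has density
$$\exp\{\sigma h(x_{ij}-\mu_{ij})-h^2\,\mathrm{var}(X_{ij})/2\}$$
with respect to the law of $X$. Since $\mathrm{var}(X_{ij})\le1$, this gives (5).

Now consider case (a). Write $a=(i,j)$, and let $a'$ denote an arbitrary index pair. Let $\Pi_s$ be the law of $W_s$, and put
$$v_{a's}^2=\tfrac12E\{C_{a's}^2\exp(2C_{a's}/b)\},\qquad\text{so that}\quad\sum_sv_{a's}^2\le1 .$$
After discarding null sets, we may assume that $\int c_{as}(w,z)\,\Pi_s(dz)<\infty$ for all $s$ and $w$. The martingale differences
$$D_s(w_1,\dots,w_s)=\sigma\big\{Ef_a(w_1,\dots,w_s,W_{s+1},\dots,W_N)-Ef_a(w_1,\dots,w_{s-1},W_s,\dots,W_N)\big\}$$
are then defined everywhere, and they sum to $\sigma(f_a-\mu_a)$.

**Step 1: an inequality for one subject.** Fix $s$ and a past $w_1,\dots,w_{s-1}$. Abbreviate $D(y)=D_s(w_1,\dots,w_{s-1},y)$ and $c=c_{as}$. Let $Y,Y',Y''$ be independent with law $\Pi_s$. Then $ED(Y)=0$ and $|D(y)-D(z)|\le c(y,z)$. By Jensen's inequality,
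$$e^{tD(y)}\le E\,e^{2c(y,Y'')/b}\qquad\text{for }|t|\le2/b .$$
Hence $\psi(t)=\log Ee^{tD(Y)}$ is finite on this interval. It is nonnegative because $ED(Y)=0$.

For $0\le t\le1/b$, let $p_t=e^{tD-\psi(t)}$, a probability density with respect to $\Pi_s$. Since $p_t^2\le e^{2tD}$,
$$E\{c(Y,Y')^2p_t(Y)^2\}\le E\{c(Y,Y')^2e^{2c(Y,Y'')/b}\}\le E\{c(Y,Y')^2e^{2c(Y,Y')/b}\}=2v_{as}^2. \tag{8}$$
The second inequality holds because $c(Y,Y')$ and $c(Y,Y'')$ are exchangeable, and $(x^2-z^2)(e^{2x/b}-e^{2z/b})\ge0$ for $x,z\ge0$.

Let $q=q(Y,Y')\ge0$ be any symmetric function. We use symmetry, then the bound $|e^x-e^z|\le|x-z|(e^x+e^z)/2$, and finally Cauchy–Schwarz with (8):
$$\begin{aligned}E\big[q\,\{p_t(Y)-p_t(Y')\}_+\big]&=\tfrac12E\big\{q\,|p_t(Y)-p_t(Y')|\big\}\\&\le\tfrac t2E\big\{q\,c(Y,Y')\,p_t(Y)\big\}\\&\le t\,v_{as}\big(\tfrac12Eq^2\big)^{1/2}.\end{aligned} \tag{9}$$

First take $q=|D(Y)-D(Y')|$. Because $p_t$ is a nondecreasing function of $D$, the left side of (9) equals $\mathrm{cov}\{D(Y),p_t(Y)\}=\psi'(t)$. Also $\tfrac12Eq^2\le v_{as}^2$. Thus $\psi'(t)\le tv_{as}^2$, and
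$$\psi(h)\le h^2v_{as}^2/2. \tag{10}$$

Next take $q=\exp\{c_{a's}(Y,Y')/b\}-1$. Since $e^x-1\le xe^x$, we have $\tfrac12Eq^2\le v_{a's}^2/b^2$. Hence
$$E\Big[\big\{e^{c_{a's}(Y,Y')/b}-1\big\}\{p_h(Y)-p_h(Y')\}_+\Big]\le h\,v_{as}v_{a's}/b. \tag{11}$$
The right sides of (10) and (11) do not depend on the past.

**Step 2: the coupling.** We construct the pairs $(W_s,W_s^*)$ in order. Given the earlier pairs, form $p_h$ from the past $W_1^*,\dots,W_{s-1}^*$. Draw $W_s\sim\Pi_s$ independently of the earlier pairs. Given $W_s=z$, let $W_s^*$ jump to a point $y$ according to the measure
$$\{p_h(y)-p_h(z)\}_+\,\Pi_s(dy).$$
This measure has mass at most $\int p_h\,d\Pi_s=1$. With the remaining probability, set $W_s^*=z$.

Given the earlier pairs, the $\Pi_s$-density of $W_s^*$ at $y$ is
$$1+\int\{p_h(y)-p_h(z)\}_+\,\Pi_s(dz)-\int\{p_h(z)-p_h(y)\}_+\,\Pi_s(dz)=p_h(y).$$
The vector $W$ has its original product law. By (10), the density of $W^*$ with respect to that law is at least
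$$\prod_s\exp(hD_s-h^2v_{as}^2/2)\ \ge\ \exp\{\sigma h(f_a-\mu_a)-h^2/2\}.$$
So the array with entries $X^*_{a'}=f_{a'}(W^*)$ satisfies (5).

**Step 3: the displacement.** Fix $a'$. Let $J_s=c_{a's}(W_s,W_s^*)$ if a jump occurs at step $s$, and let $J_s=0$ otherwise. Then $|X_{a'}^*-X_{a'}|\le\sum_sJ_s$.

By (11), the conditional mean of $e^{J_s/b}$ given the earlier steps is at most $1+hv_{as}v_{a's}/b$. Iterating and applying Cauchy–Schwarz,
$$E\exp\Big(\sum_sJ_s/b\Big)\le\exp\Big(\frac hb\sum_sv_{as}v_{a's}\Big)\le e^{h/b}.$$
Markov's inequality gives
$$\mathrm{pr}(|X_{a'}^*-X_{a'}|>h+\eta)\le e^{-\eta/b}=(nm^3)^{-1}.$$
A union bound over the $nm$ entries proves (6). ∎

### A.2 Proof of Theorem 1

Fix $(u,h)$ and put $\Delta=h+\eta$. For an array $x$, let $T_j(x)$ and $M(\cdot\,;x)$ be the statistics computed from $x$. Define
$$g_j(x)=\frac{\mathbb I\{T_j(x)\ge u+2\Delta\}}{M(u;x)},\qquad w_j(x)=\frac{\mathbb I\{T_j(x)\ge u+\Delta\}}{M(u+\Delta;x)}.$$
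Both take values in $[0,1]$, and $\sum_jw_j(x)\le1$.

Suppose that $\|x^*-x\|_\infty\le\Delta$. Then $|T_l(x^*)-T_l(x)|\le\Delta$ for every $l$. Consequently $M(u;x^*)\ge M(u+\Delta;x)$, and $T_j(x^*)\ge u+2\Delta$ implies $T_j(x)\ge u+\Delta$. Therefore $g_j(x^*)\le w_j(x)$.

Let $\mu_{ij}=0$. Apply Proposition 1 with $g=g_j$, bound $g_j(X^*)$ by one on the event in (6), and average over the two signs. This gives
$$E\big\{e^{-h^2/2}\cosh(hX_{ij})\,g_j(X)\big\}\le E\{w_j(X)\}+m^{-2}.$$
If $j\in\mathcal H_0$, then at least $k$ studies have $\mu_{ij}=0$. Moreover, $L_j(h)$ is at most the average of $e^{-h^2/2}\cosh(hX_{ij})$ over any $k$ studies. Hence
$$\sum_{j\in\mathcal H_0}E\{L_j(h)g_j(X)\}\le\sum_{j\in\mathcal H_0}\big[E\{w_j(X)\}+m^{-2}\big]\le1+\frac1m .$$
Integrating against $\nu$ and multiplying by $m/(m+1)$ proves (2). Lemma 2 gives the error bounds. ∎

### A.3 Proof of Theorem 2

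Let $Z_j$ be the $j$th column of $X-\mu$. In case (a), Jensen's inequality, the bound $x\le be^{x/b}$ and (4) give
$$\sum_sE\big(|\xi_{ijs}|^3e^{|\xi_{ijs}|/b}\big)\le\sum_sE\big(C_{ijs}^3e^{C_{ijs}/b}\big)\le2b. \tag{12}$$
Since $b\to0$, Lyapunov's theorem shows that $Z_j$ converges in law to $N(0,\Sigma)$ along every sequence of indices $j$. The limit is continuous, so the probabilities of rectangles converge uniformly over rectangles and over $j$. In case (b) the law is exactly $N(0,\Sigma)$.

This has two consequences, both uniform in $j$ and in the means. First, for each fixed $u>0$ there is $p(u)>0$ such that, for large $m$,
$$\mathrm{pr}(T_j\ge u)\ge\mathrm{pr}\{\mathrm{sgn}(\mu_{ij})Z_{ij}\ge u\text{ for all }i\}\ge p(u), \tag{13}$$
where $\mathrm{sgn}(0)=1$. Second, for fixed $\delta>0$ and a constant $C$ depending only on $\Sigma$,
$$\sup_u\mathrm{pr}(u\le T_j<u+2\delta)\le\sup_u\sum_i\mathrm{pr}(u\le|X_{ij}|<u+2\delta)\le C\delta+o(1). \tag{14}$$

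Put $l_m=\lceil m_1/\epsilon\rceil=o(m)$, and let $U$ be the $l_m$th largest of $\{T_j:j\in\mathcal H_0\}$. By (13), independence and Chebyshev's inequality, $U\to\infty$ in probability.

Any threshold $\tau$ allowed in $\mathrm{TPP}^*_\epsilon$ has $\epsilon M_0(\tau)\le(1-\epsilon)M_1(\tau)<m_1$. Thus $M_0(\tau)<l_m$, which forces $\tau>U$. Hence
$$\mathrm{TPP}^*_\epsilon\le M_1(U)/m_1 .$$

Fix $\delta>0$. For large $m$ we have $4\eta\le\delta\le8/b$. Also
$$M(U+\delta)\le l_m-1+m_1\le2m_1/\epsilon .$$
With probability tending to one, $\alpha\delta K(U+\delta,\delta)\ge2/\epsilon$. On that event, either $M_1(U+2\delta)<\delta m_1$, or Lemma 3 applies with $\tau=U+\delta$. In both cases,
$$\mathrm{TPP}\ge M_1(U+2\delta)/m_1-\delta .$$

Finally, $U$ is independent of the non-null columns, so (14) gives
$$E\{M_1(U)-M_1(U+2\delta)\}\le m_1\{C\delta+o(1)\}.$$
Therefore $\limsup_m E\{(\mathrm{TPP}^*_\epsilon-\mathrm{TPP})_+\}\le(C+1)\delta$. Let $\delta\downarrow0$. ∎

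### A.4 Proof of Theorem 3

**Part (i).** With $Z_j$ as above, every $\theta\in\mathbb R^n$ with $\|\theta\|_1\le1/b$ satisfies
$$\log E\,e^{\theta^TZ_j}\le\theta^T\Sigma\theta/2+nb\|\theta\|_1^3/3. \tag{15}$$
In case (b) this is an equality. In case (a), apply $e^y\le1+y+y^2/2+|y|^3e^{|y|}/6$ to $y=\sum_i\theta_i\xi_{ijs}$, noting that $|y|\le\|\theta\|_1\max_i|\xi_{ijs}|$. Then take expectations, use $\log(1+x)\le x$, and sum over $s$ with (12).

Fix a set $B$ of $\ell\ge1$ studies and signs $\sigma_i$. Let $\mathcal C=\{x:\sigma_ix_i\ge1\text{ for }i\in B\}$. Let $x^\circ$ minimize $x^T\Sigma^{-1}x$ on $\mathcal C$, with value $v\ge\omega_\ell$, and put $\theta=\Sigma^{-1}x^\circ$. Then $\theta^T\Sigma\theta=v$, and convexity gives $\theta^Tx\ge v$ on $\mathcal C$.

When $b\tau\to0$, Markov's inequality and (15) at $\tau\theta$ give
$$\mathrm{pr}(Z_j\in\tau\mathcal C)\le\exp\{-v\tau^2/2+O(b\tau^3)\}.$$
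There are finitely many choices of $B$ and signs. So if $\tau\to\infty$ and $b\tau\to0$, then uniformly in $j$,
$$\mathrm{pr}\big(|Z_{ij}|\ge\tau\text{ for at least }\ell\text{ studies}\big)\le\exp\big[-\{\omega_\ell-o(1)\}\tau^2/2\big]. \tag{16}$$

Choose $\vartheta'\in(\vartheta^*,\vartheta)$. Put $\tau=(2\vartheta'\log m)^{1/2}$ and $\delta=(A_m-\tau)/2$. Both are of order $(\log m)^{1/2}$, so $b\tau\to0$, and $4\eta\le\delta\le8/b$ for large $m$. Moreover, $K(\tau,\delta)$ eventually exceeds a fixed positive power of $m$.

A null column with $\ell$ nonzero means can have $T_j\ge\tau$ only if $|Z_{ij}|\ge\tau$ in at least $r-\ell$ studies. By (16) and $\vartheta'>\vartheta^*$,
$$E\{M_0(\tau)\}\le\sum_{\ell=0}^{r-1}m^{1-\beta_\ell-\vartheta'\omega_{r-\ell}+o(1)}=o(m_1).$$
A non-null column has $r$ means of absolute value at least $\tau+2\delta$. Chebyshev's inequality gives $\mathrm{pr}(T_j<\tau+\delta)=O(\delta^{-2})$ for such a column.

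By Markov's inequality, $M_0(\tau)/m_1\to0$ and $M_1(\tau+\delta)/m_1\to1$ in probability. No independence between columns is used. Thus, with probability tending to one,
$$M(\tau)\le2m_1\le4M(\tau+\delta).$$
By Lemma 3, GapFilter FDR then rejects every $j$ with $T_j\ge\tau+\delta$. If $\beta=1$, then $2m_1=m^{o(1)}\le\alpha K(\tau,\delta)$ for large $m$, and GapFilter PFER does the same. In both cases $E(\mathrm{TPP})\to1$.

**Part (ii).** We place one signal in each of $m_1$ blocks, a standard device for sparse lower bounds (see Abraham et al. 2024).

Choose $\ell$ with $\vartheta\omega<\beta-\beta_\ell$, where $\omega=\omega_{r-\ell}$. Let $x$ attain the minimum defining $\omega$, and fix $r-\ell$ coordinates on which $|x_i|\ge1$. Let $y$ equal $1+\|x\|_\infty$ on $\ell$ other coordinates and zero elsewhere. Then $y$ has exactly $\ell$ nonzero entries, while $x+y$ has at least $r$ entries of absolute value at least one.

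Form $m_1$ disjoint blocks of columns, each of size
$$\lfloor m^{1-\beta_\ell}/m_1\rfloor=m^{\beta-\beta_\ell+o(1)}.$$
Independently in each block, give one uniformly chosen column the mean $A_m(x+y)$, and give the others the mean $A_my$. Columns outside the blocks have mean zero. This prior is supported on $\Theta_m$, and the expectations below average over it.

The likelihood ratio for a column $X_j$ in a block is increasing in
$$Y_j=\omega^{-1/2}x^T\Sigma^{-1}(X_j-A_my).$$
This statistic is $N(0,1)$ for a null column and $N(\lambda,1)$ for the signal, where $\lambda^2=2\vartheta\omega\log m$. The posterior probability $\hat\pi_j$ that column $j$ is a signal is therefore at most
$$1/\#\{l\text{ in the block of }j:\ Y_l\ge Y_j\}.$$

The signal has $Y_j\le\lambda+\lambda^{1/2}$ with probability tending to one. The number of null columns in its block above this level is binomial, with mean $m^{\beta-\beta_\ell-\vartheta\omega+o(1)}\to\infty$. So the value of $\hat\pi_j$ at the true signal tends to zero in probability.

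Fix $\epsilon>0$. Let $R'$ and $R''$ count the true discoveries with $\hat\pi_j>\epsilon$ and $\hat\pi_j\le\epsilon$, respectively. The blocks are identically distributed, so $E(R')=o(m_1)$. Conditioning on the data and on any randomization gives $E\{R''/(R\vee1)\}\le\epsilon$.

If $R\ge1$, then $\mathrm{TPP}-\mathrm{FDP}\le\min(\mathrm{TPP},1-\mathrm{FDP})$, and hence
$$\mathrm{TPP}-\mathrm{FDP}\le\frac{R'+R''}{m_1\vee R}\le\frac{R'}{m_1}+\frac{R''}{R\vee1}.$$
This also holds when $R=0$. The prior average of the power is therefore at most $\alpha+\epsilon+o(1)$, and $\epsilon$ was arbitrary. ∎

### A.5 Proof of Theorem 4

We write $Q$ as a second mixture in which almost all the apparent signals are PC nulls.

Let
$$\mathcal I=\big\{x\in\mathbb R:\ \exp(A_mx-A_m^2/2)\le(2r\pi)^{-1}\big\},$$
and let $p$ be its probability under $N(A_m,1)$. Under that law, the exponent has mean $\vartheta\log m$ and variance $2\vartheta\log m$. Since $\vartheta<\beta$, we have $p\to1$.

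Let $G$ be the law $N(A_m,1)$ conditioned on $\mathcal I$. Its density with respect to $N(0,1)$ is at most $(2r\pi p)^{-1}$. For $B\subseteq[r]=\{1,\dots,r\}$, let $G_B$ be the product law with factors $G$ on $B$ and $N(0,1)$ elsewhere. Put $\pi'=\pi p^r$, and define
$$Q_0=(1-\pi)G_\emptyset+\pi'G_{[r]}-\pi'\sum_{i=1}^rG_{\{i\}},\qquad Q_1=\pi N(A_m\mathbf 1_r,I_n)-\pi'G_{[r]} .$$
Then
$$Q=Q_0+\pi'\sum_{i=1}^rG_{\{i\}}+Q_1. \tag{17}$$

We check the three kinds of component.

* The density bound gives $\pi'\sum_iG_{\{i\}}\le G_\emptyset/2$, so $Q_0$ is a positive measure once $\pi\le1/2$. The terms involving $G$ cancel in each one-dimensional margin. After normalization, $Q_0$ therefore has standard normal margins and is a global null.
* Each $G_{\{i\}}$ has $n-1$ standard normal coordinates. Its remaining coordinate has mean $A_m-o(1)$, which is nonzero for large $m$. Since $r\ge2$, it is a PC null.
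* The measure $Q_1$ is the restriction of $\pi N(A_m\mathbf 1_r,I_n)$ to the complement of $\mathcal I^r\times\mathbb R^{n-r}$. It has mass $\pi(1-p^r)=o(\pi)$. After normalization, its first $r$ coordinates have mean above $A_m$, and the others are standard normal.

Generate the columns from (17) using independent component labels, and let $m'$ count the labels of $Q_1$. Given the labels, the model is one in which the procedure controls the FDR, and it has only $m'$ false PC nulls.

Fix $\epsilon>0$. On the event $R\ge\epsilon m\pi$ we have $\mathrm{FDP}\ge1-m'/(\epsilon m\pi)$. Taking expectations,
$$\mathrm{pr}(R\ge\epsilon m\pi)\le\alpha+(1-p^r)/\epsilon=\alpha+o(1).$$
The law of $R$ depends only on $Q$, so this bound also holds in model (7). There $m_1\ge m\pi/2$ with probability tending to one, and $\mathrm{TPP}\le\min\{1,R/(m_1\vee1)\}$. Hence $\limsup_m E(\mathrm{TPP})\le\alpha+2\epsilon$. Let $\epsilon\downarrow0$. ∎

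## B Proofs of Lemmas 1–3

### B.1 Proof of Lemma 1

(i) If at most $r-2$ base nulls are false, then $F_j\le x$ forces some true-null $p$-value to be at most $x/k$. So $\mathrm{pr}(F_j\le x)\le nx/k$, which is below $x^{d_2}$ for small $x$.

(ii) The condition on $\rho$ allows us to choose $t$ with
$$\frac1{2-\kappa}<t<\frac{1+\rho}2 .$$
Put $x=m^{-t}$. Then $\gamma(x)\to0$, and
$$E\big[\gamma(x)\,\#\{j:F_j<x\}\big]\le2m\,x^{2-\kappa}/\kappa\to0 .$$
So both rules have $\hat x\ge x$ with probability tending to one.

Let $z$ solve $2\bar\Phi(z)=x$. Integrating the bivariate normal density over $(z,z+1)^2$ gives
$$\mathrm{pr}(S_j<x)\ge\exp\{-z^2/(1+\rho)-O(z)\}=m^{-2t/(1+\rho)+o(1)} .$$
Thus $m\,\mathrm{pr}(S_j<x)\to\infty$. By independence, some $S_j$ is below $x$ with probability tending to one. Every rejection is false, so the FWER and FDR both tend to one. ∎

### B.2 Proof of Lemma 2

For the PFER rule, $V\le\alpha\sum_{j\in\mathcal H_0}e_j$. For the FDR rule, maximality of $l$ gives $R=l$. Each rejected feature then has $1/R\le\alpha e_j$, so $\mathrm{FDP}\le\alpha\sum_{j\in\mathcal H_0}e_j$. Taking expectations proves the error bounds.

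If $e_j\ge1/(\alpha|A|)$ on $A$, then the maximal $l$ is at least $|A|$. So every feature in $A$ is rejected. ∎

### B.3 Proof of Lemma 3

Let $T_j\ge\tau+\delta$. Restrict the integral in (3) to
$$u\in[\tau,\tau+\delta/4],\qquad h\in[\delta/16,\delta/8].$$
On this rectangle, $h\le1/b$, $u+2h+2\eta\le\tau+\delta$ and $M(u)\le M(\tau)$. Also
$$L_j(h)\ge\frac{e^{hT_j-h^2/2}}{2k}\ge\frac{e^{\delta\tau/16}}{2k}.$$
The rectangle has $\nu$-mass at least $\delta^2/\{64(1+\tau+\delta)^4\}$, and $m/(m+1)\ge1/2$. Therefore
$$e_j\ge K(\tau,\delta)/M(\tau).$$
The PFER statement follows at once. The FDR statement follows from Lemma 2 with $A=\{j:T_j\ge\tau+\delta\}$. ∎
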